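# Zigzag Width and the Computational Complexity of Probable Explanations in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two conditions are known to make a clearly best explanation in a Bayesian network easy to find. Low tree-width permits exact computation, and probable evidence permits sampling. We determine how the two combine, for every directed acyclic graph and every level of probability. To this end we introduce the *zigzag width* $\mathrm{zw}_s$, which measures the connectivity available to trails that may change direction only $s$ times in total. If the evidence has probability at least $2^{-s}$, we approximate that probability, and the MAP explanation up to an additive error in its posterior, in randomized time $\|\mathcal B\|^{O(\mathrm{zw}_s\log^2 n)}$. Conversely, under the non-uniform Exponential Time Hypothesis, every graph of bounded in-degree requires time $2^{\Omega(\mathrm{zw}_s)}$, up to a polynomial term, for variables of polynomial cardinality. For large constant cardinality, a class of graphs admits a quasi-polynomial algorithm if and only if its zigzag width is polylogarithmic. Zigzag width depends on the orientation of the arcs, and it can be constant when junction trees and rejection sampling both take time $2^{\Omega(\sqrt n)}$.

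## 1. Introduction

The MAP problem asks for the most probable joint value of a set of explanation variables in a Bayesian network, given evidence $\mathbf e$. It is $\mathsf{NP}^{\mathsf{PP}}$-hard (Park & Darwiche, 2004), and it remains NP-hard when one explanation carries nearly all posterior mass (Dagum & Luby, 1993). In the latter situation there are two classical remedies. The junction tree algorithm (Lauritzen & Spiegelhalter, 1988) is exponential only in the tree-width. Rejection sampling (Henrion, 1986) is exponential only in $s=\log(1/\Pr(\mathbf e))$. The first makes no use of the probability of the evidence, and the second makes no use of separators in the graph.

Kwisthout (2015) asked whether approximating MAP requires low tree-width. Under the Exponential Time Hypothesis, he showed that it does for approximation by value, structure, or rank. For *expectation-approximation*, where a randomized algorithm must return the best explanation with high probability, he showed that probability can take the place of tree-width in a special case without evidence. He asked which parameters make expectation-approximation tractable in general. He also noted that his lower bounds leave room for algorithms that exploit the orientation of the arcs.

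The known structural lower bounds (Chandrasekaran, Srebro, & Harsha, 2008; Marx, 2010; Kwisthout, Bodlaender, & van der Gaag, 2010) do not answer these questions, since they concern undirected graphs and do not restrict the probability of the evidence. Later work studied further parameterizations of inference (Kwisthout, 2016; Bodlaender, Donselaar, & Kwisthout, 2022), and MAP guarantees that presuppose a posterior sampler (Shorvon, Mallmann-Trenn, & Watson, 2026). To our knowledge, the complexity on a given graph at a given level of probability has remained open.

We show that one quantity governs it. Tree-width measures, roughly, how many trails can be routed between random nodes without congestion. The *zigzag width* $\mathrm{zw}_s(G)$ measures the same thing when all trails together may change direction only about $s$ times. The restriction is natural. Information travels along a directed path for free, but passing it through a head-to-head node requires conditioning, and conditioning uses up probability. For every graph of bounded in-degree, with variables of polynomial cardinality, we place the time needed to find a clearly best explanation between

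$$2^{\Omega(\mathrm{zw}_s(G))}-n^{O(1)}\qquad\text{and}\qquad 2^{O(\mathrm{zw}_s(G)\log^3 n)} .$$

The lower bound assumes the non-uniform Exponential Time Hypothesis and applies even to algorithms designed for the single graph $G$. The upper bound is unconditional and allows arbitrary probability tables, including zeros.

Our algorithm samples part of the network and treats the rest exactly, as cutset sampling does (Bidyuk & Dechter, 2006). One fixed sampled set gives no worst-case gain, because all the improbability of the evidence may lie in that set. We therefore rotate among many sets, in the spirit of Baker (1994) and of fractional fragility (Dvořák, 2016). We combine them by the balance heuristic of Veach and Guibas (1995). An inequality of Finner (1992) then shows that the relative variance drops from $\Pr(\mathbf e)^{-1}$ to $\Pr(\mathbf e)^{-p}$ if each node lies in at most a fraction $p$ of the sets. To construct the sets we adapt flow–cut duality (Leighton & Rao, 1999) and random ball carving (Bartal, 1996) to a distance that charges for changes of direction. The lower bounds adapt the flow embeddings of Marx (2010) and the grid-like minors of Reed and Wood (2012).

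Section 2 fixes notation. Section 3 defines zigzag width and compares it with the two classical parameters. We prove that low zigzag width is sufficient in Section 4 and that it is necessary in Section 5. Section 6 concludes.

## 2. Preliminaries

We collect here our conventions on networks, trails and complexity. Logarithms are binary. We write $\Pr$ for probabilities in a network, and $\mathbb P$ and $\mathbb E$ for all other random experiments.

### 2.1 Bayesian Networks

A Bayesian network $\mathcal B$ consists of a directed acyclic graph (DAG) and a conditional probability table (CPT) for each node. Every variable has at least two values. The tables are listed in full with rational entries, and $\|\mathcal B\|$ is the length of the encoding. The evidence is an assignment $\mathbf e$ to a set $\mathbf E$. We assume $\Pr(\mathbf e)>0$, which implies $\Pr(\mathbf e)\ge 2^{-\|\mathcal B\|}$. Given a set $\mathbf H$ of unobserved nodes, MAP asks for an assignment $\mathbf h^*$ to $\mathbf H$ that maximizes $\Pr(\mathbf h\mid\mathbf e)$. MPE is the case in which $\mathbf H$ contains all unobserved nodes.

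We delete the arcs that leave evidence nodes and substitute the observed values in the tables of the children. This preserves the probability of every full assignment consistent with $\mathbf e$. The *core* of the network consists of $\mathbf E$ and its remaining ancestors. It is a network in its own right, and its sinks are exactly the evidence nodes. Given values for the core, the other nodes can be sampled in topological order.

### 2.2 Trails and Tree-Width

Throughout, $G$ is a DAG on a set $V$ of $n\ge2$ nodes; smaller graphs are trivial for our purposes. A *walk* may traverse an arc *downward*, from parent to child, or *upward*. A *trail* is a walk without repeated nodes. For a walk $\tau$, let $\mathrm{legs}(\tau)$ be one plus the number of changes of direction. A single node thus has one leg.

The concatenation of two walks has at most as many legs as the two together. Deleting closed subwalks turns a walk into a trail with the same ends, without adding nodes or legs. We call this *shortcutting*.

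The digraph $G^{\pm}$ has two nodes $v^\uparrow,v^\downarrow$ for each $v\in V$, joined in both directions by *switch arcs*. It also has arcs $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$ for each arc $u\to v$ of $G$. A trail with $j$ legs lifts to a path of $G^\pm$ with $j-1$ switches. A path with $j-1$ switches projects to a walk with at most $j$ legs.

The *skeleton* of $G$ is its underlying undirected graph. Its tree-width $\mathrm{tw}(G)$ is at most that of the moralized graph. We use one property of tree-width (Robertson & Seymour, 1986): a graph of tree-width $w$ with non-negative node weights has a set of at most $w+1$ nodes whose removal leaves no component with more than half the total weight.

### 2.3 Complexity Theory

A lower bound for an individual graph calls for a non-uniform hypothesis, as in Chandrasekaran et al. (2008). By the *non-uniform Exponential Time Hypothesis* (ETH) we mean the following statement. There is a $\gamma>0$ such that, for all sufficiently large $m$, circuits that decide the satisfiability of 3-CNF formulas with $m$ variables and at most $m$ clauses have size at least $2^{\gamma m}$. By the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001), the restriction on the number of clauses affects only $\gamma$.

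A *randomized circuit* has additional random inputs and must be correct with probability at least $2/3$. For a decision problem, the randomness can be removed at the expense of a factor linear in the input length. A randomized algorithm with running time $T$ yields randomized circuits of size $T^{O(1)}$.

## 3. Zigzag Width

**Definition 3.1 (zigzag width)** *Let $s\ge1$ be an integer. A $(k,s)$-routing in $G$ is a random trail $\tau$ whose first and last nodes are independent and identically distributed, such that*

$$\mathbb P(v\in\tau)\le \frac1k\ \text{ for every } v\in V,\qquad\qquad \mathbb E\,\mathrm{legs}(\tau)\le \frac sk .$$

*The zigzag width $\mathrm{zw}_s(G)$ is the largest real $k$ for which $G$ has a $(k,s)$-routing.*

In expectation, then, $k$ copies of $\tau$ visit each node at most once and have at most $s$ legs in total. The maximum exists by compactness. We write $\mu$ for the common distribution of the two ends.

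Zigzag width is non-decreasing in $s$ and at most $n$. For $s\ge n^2$ the second condition is vacuous. What remains is the concurrent flow parameter that is known to lie within a logarithmic factor of tree-width (see Marx, 2010).

### 3.1 Upper Bounds

**Proposition 3.2** *Let $k=\mathrm{zw}_s(G)$.*

1. *We have $1\le k\le\min\{s,\ 2\,\mathrm{tw}(G)+2\}$.*
2. *Suppose that directed paths in $G$ have at most $D$ arcs, and that balls of radius $r$ in the skeleton induce subgraphs of tree-width at most $f(r)$. Then $k\le 4f(8Ds/k)+4$.*

*Proof.* A fixed one-node trail is a $(1,s)$-routing. Every trail has a leg, so $k\le s$. Now take a $(k,s)$-routing, and a set $X$ of at most $\mathrm{tw}(G)+1$ nodes that leaves components of $\mu$-mass at most $1/2$. The ends of $\tau$ lie in a common component with probability at most $1/2$. Hence $1/2\le\mathbb P(\tau\text{ meets }X)\le|X|/k$.

For the second claim put $r=Ds/k$. The expected number of arcs of $\tau$ is at most $r$. Since the ends are independent, some node $u$ has expected distance at most $r$ from the first node of $\tau$. By Markov's inequality, $\tau$ stays in the ball of radius $8r$ around $u$ with probability at least $3/4$. Choose $X$ as before, but within this ball. Then $\tau$ meets $X$ with probability at least $3/4-1/2$, so $k\le4|X|$. □

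### 3.2 Discussion

Zigzag width can be far below both $s$ and the tree-width. Take a cubic expander on $\ell$ vertices, replace each edge by a path with $2\ell$ edges, and put $s=\lfloor\ell/3\rfloor$. Both $s$ and the tree-width are $\Theta(\sqrt n)$. We compare two orientations, observing the sinks in each.

In the *alternating* orientation, the original vertices are sources and the direction changes at every node. Then $D=1$ and balls of radius $8s$ are trees, so $\mathrm{zw}_s\le8$.

In the *straight* orientation, we orient the expander acyclically and turn each of its arcs into a directed path. In an expander, uniformly random pairs can be routed so that each vertex is visited with probability $O(\log\ell/\ell)$ (Leighton & Rao, 1999). Such a trail visits $O(\log \ell)$ original vertices on average and changes direction only there. Hence $\mathrm{zw}_s=\Omega(\ell/\log\ell)$, although the skeleton is unchanged.

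For planar skeletons we may take $f(r)=3r+1$ (Robertson & Seymour, 1984), which gives $\mathrm{zw}_s=O(\sqrt{Ds})$. This covers, for instance, a lattice of hidden causes with an observation on each adjacent pair. Table 1 summarizes the examples.

| Graph | tree-width | $s$ | $\mathrm{zw}_s$ |
|---|---|---|---|
| expander, alternating | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | at most $8$ |
| expander, straight | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | $\Omega(\sqrt n/\log n)$ |
| planar, bounded depth | up to $\Theta(\sqrt n)$ | arbitrary | $O(\sqrt s)$ |

Table 1: Zigzag width compared with the two classical parameters

## 4. The Sufficiency of Low Zigzag Width for Efficient Approximation of MAP

This section is devoted to the following theorem.

**Theorem 4.1** *There is a randomized algorithm with the following behaviour. It receives a MAP instance with core $G$, an integer $s\ge 1$ with $\Pr(\mathbf e)\ge2^{-s}$, and $\epsilon\in(0,1)$. It runs in expected time*

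$$\|\mathcal B\|^{O(\mathrm{zw}_s(G)\log^2 n)}\cdot\epsilon^{-O(1)} .$$

*With probability at least $9/10$ it returns an estimate of $\Pr(\mathbf e)$ with relative error at most $\epsilon$, and an explanation $\mathbf h$ with $\Pr(\mathbf h\mid\mathbf e)\ge\Pr(\mathbf h^*\mid\mathbf e)-\epsilon$.*

The explanation set is arbitrary. If the posterior of $\mathbf h^*$ exceeds that of every rival by more than $\epsilon$, the algorithm returns $\mathbf h^*$ itself and so expectation-approximates MAP.

We first describe decompositions that allow exact computation once some nodes have been made deterministic (Section 4.1). We then construct many of them, such that each node is rarely among those nodes (Section 4.2). Finally we combine them into one estimator (Sections 4.3 and 4.4).

### 4.1 Splits and Plans

**Definition 4.2** *A* split *of a set $C\subseteq V$ is a partition of $C$ into a set $A$ of* sampled *nodes, a set $S$ of* enumerated *nodes, and zero or more non-empty* parts*, with the following property: every arc within $C$ that leaves a part ends in $S$. A* plan *for $C$ consists of a split of $C$ and a plan for each part. Its* depth *is the number of levels of this recursion, and its* breadth *is the largest size of any of its sets $S$. Its* sampled set *is the union of all its sets $A$.*

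The next lemma is a form of recursive conditioning (Darwiche, 2001).

**Lemma 4.3** *Consider a plan for $V$ of depth $L$ and breadth $\sigma$, and a network $\mathcal B$ on $G$ in which every node of the sampled set is a deterministic function of its parents. The probability of any partial assignment can be computed in time $\|\mathcal B\|^{O(\sigma L+1)}$.*

*Proof.* For each set $C$ of the plan we solve subproblems of the following form. All parents of $C$ outside $C$ have fixed values, and some nodes of $C$ have required values. We want the sum, over the assignments to $C$ that meet the requirements, of the product of the CPT entries of the nodes of $C$.

Enumerate the values of $S$ and of its parents within $C$. Each choice selects one CPT entry per node of $S$, so there are at most $\|\mathcal B\|^\sigma$ choices. No node of $A$ has a parent in a part. The values of $A$ are therefore forced, and we compute them in topological order. Discard the choice if the enumerated, forced and required values conflict.

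No arc joins two different parts, so all outside parents of each part now have values. Treat the enumerated values inside a part as further requirements. The contribution of the choice is then the product of the selected entries and of one subproblem per part. There are at most $n\|\mathcal B\|^{\sigma j}$ calls at $j$ levels below the top, which gives the bound. □

### 4.2 Constructing Plans

Fix $k>0$ and put $y=k/s$. Given *prices* $x_v\ge0$, the cost of a walk is $y$ per leg plus $x_v$ per visit to $v$. Let $d(u,v)$ be the least cost of a walk from $u$ to $v$. It is attained by a trail, it is symmetric, and it satisfies the triangle inequality. Note that $d(u,u)=y+x_u$. We say that the prices *spread* a non-empty set $C$ if

$$\sum_{v\in V}x_v\le k\qquad\text{and}\qquad\frac1{|C|^2}\sum_{u,v\in C}\min\{1,d(u,v)\}\ge\frac1{10}. \tag{1}$$

The values $d(u,v)$ are shortest-path lengths in $G^\pm$, with lengths affine in $x$. A linear program of polynomial size therefore finds spreading prices whenever they exist.

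**Lemma 4.4** *If $k>\mathrm{zw}_s(G)$, then every non-empty $C\subseteq V$ has spreading prices.*

*Proof.* Consider a zero-sum game. The first player chooses prices of total at most $k$. For each pair $(u,v)\in C^2$, the second player either names a trail from $u$ to $v$ or passes, at cost $1$. The payoff is the average cost over all pairs, and it is affine in $x$.

Suppose that no prices spread $C$. By the minimax theorem, the second player has a mixed strategy with expected payoff below $1/10$ against all prices. Apply this to the prices that put the whole budget $k$ on a single node $w$. For a uniformly random pair we obtain

$$\mathbb P(\text{pass})<\frac1{10},\qquad \mathbb P(w\in\text{trail})<\frac1{10k},\qquad\mathbb E\,\mathrm{legs}<\frac s{10k},$$

where a pass has no nodes and no legs.

Let $C'$ be the set of $u\in C$ for which the strategy passes on $(u,z)$, with $z$ uniform in $C$, with probability at most $1/4$. By Markov's inequality, $|C'|\ge\frac35|C|$. Draw $u$ and $v$ independently and uniformly from $C'$. Given $u$ and $v$, draw a uniform $z\in C$ and independent answers for $(u,z)$ and $(v,z)$, conditioned on neither being a pass. This condition has probability at least $1/2$. Join the two trails at $z$ and shortcut.

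Restricting to $C'$ multiplies the last two bounds above by at most $5/3$. Conditioning multiplies them by at most $2$, and so does the use of two trails. Since $20/3<10$, we have a $(k,s)$-routing, a contradiction. □

The next lemma converts the two kinds of cost into the two kinds of separator node. Prices pay for enumerated nodes, and the charge per leg pays for sampled nodes. Put $\lambda=\lceil40\ln(4n)\rceil$.

**Lemma 4.5** *Given prices that spread $C$, we can draw in expected polynomial time a split of $C$ in which $|S|\le8\lambda k$ and every part has at most $0.98|C|$ nodes, such that $\mathbb P(v\in A)\le4\lambda y$ for every $v\in C$.*

*Proof.* We begin with a single cut around a centre $z$. For a walk from $z$ to $v$, take its cost without the final term $x_v$, and add $y$ if its last step is downward. Let $\alpha(v)$ be the minimum over all such walks. Define $\beta(v)$ in the same way, but add $y$ if the last step is upward. Both are infinite if no walk exists. We have

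$$\alpha(z)=y,\qquad \alpha(v)\ge y,\qquad \alpha(v)\le\beta(v)+y,\qquad\beta(v)\le\alpha(v)+y,\qquad d(z,v)\le\beta(v)+x_v .$$

Extending a walk by one step shows that, for every arc $u\to v$,

$$\alpha(u)\le\alpha(v)+x_v\qquad\text{and}\qquad\beta(v)\le\beta(u)+x_u .$$

Given a radius $\rho$, call a node $v$

- *far* if $\rho<\alpha(v)$,
- *sampled* if $\alpha(v)+x_v\le\rho<\beta(v)+y$,
- *near* if $\rho\ge\beta(v)+y+x_v$,
- *enumerated* otherwise.

These cases are mutually exclusive. The radii for which $v$ is sampled form an interval of length at most $2y$. Those for which it is enumerated are covered by two intervals of length $x_v$, starting at $\alpha(v)$ and at $\beta(v)+y$.

Consider an arc $u\to v$. If $u$ is near, then $\rho\ge\beta(u)+y+x_u\ge\beta(v)+y\ge\alpha(v)$, so $v$ is neither sampled nor far. If $u$ is far, then $\rho<\alpha(u)\le\alpha(v)+x_v\le\beta(v)+y+x_v$, so $v$ is neither sampled nor near. We have shown:

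> (∗) A child of a near node is near or enumerated. A child of a far node is far or enumerated.

We now carve up $C$ in rounds. In each round, choose a remaining node as centre and let $\rho-y$ be exponentially distributed with rate $\lambda$. (The radius is only compared with rationals, so its digits can be generated as needed.) The functions $\alpha$ and $\beta$ are always computed in all of $G$. Among the remaining nodes, the near ones form a new part, the sampled ones go to $A$, the enumerated ones go to $S$, and the far ones remain. The centre is not far, so there are at most $n$ rounds.

The result is a split. Indeed, let $u\to v$ be an arc within $C$, with $u$ in the part formed in round $i$. If $v$ was removed earlier, then $u$ was far in that round, and $v\in S$ by (∗). Otherwise (∗) puts $v$ in the part of $u$ or in $S$ in round $i$.

Fix the history before a round in which $v$ still remains. The node is removed exactly if $\rho\ge\alpha(v)$. Since $\alpha(v)\ge y$ and the exponential distribution is memoryless, the density of $\rho$ given this event is at most $\lambda$. Summing over the round in which $v$ is removed gives

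$$\mathbb P(v\in A)\le2\lambda y,\qquad\mathbb P(v\in S)\le2\lambda x_v .$$

Thus $|S|>8\lambda k$ has probability at most $1/4$. The probability that some round has $\rho-y>1/40$ is at most $ne^{-\lambda/40}\le1/4$. We repeat the whole procedure until neither event occurs, which at most doubles $\mathbb P(v\in A)$.

A near node now satisfies $d(z,v)\le\rho-y\le1/40$. Hence $d(u,v)\le1/20$ for all $u,v$ in one part, including $u=v$. If the part contains a fraction $\eta$ of $C$, then (1) gives $1/10\le\eta^2/20+1-\eta^2$. Therefore $\eta\le\sqrt{18/19}<0.98$. □

**Lemma 4.6** *In expected time polynomial in $n$ and $s$, we can find a number $p\in(0,1]$ and $R\le s+1$ plans for $V$ such that:*

1. *each plan has depth $O(\log n)$ and breadth $O(\mathrm{zw}_s(G)\log n)$;*
2. *each node belongs to at most $pR$ of the sampled sets;*
3. *$ps=O(\mathrm{zw}_s(G)\log^2 n)$.*

*Proof.* We run the construction below for $k=2,4,8,\dots$, and move to the next value whenever we meet a set without spreading prices. By Lemma 4.4 it succeeds for some $k\le2\,\mathrm{zw}_s(G)$.

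Apply Lemma 4.5 to $V$ and then recursively to each part. This gives a plan of breadth at most $8\lambda k$ and depth at most $L=1+\lceil\log_{1/0.98}n\rceil$. A node takes part in at most one split per level. It is therefore sampled with probability at most $p_0=4\lambda kL/s$.

Draw $R=\lceil3\ln(2n)/p_0\rceil\le s+1$ plans independently, and put $p=\min\{1,2p_0\}$. By the Chernoff bound, the second property fails with probability at most $ne^{-p_0R/3}\le1/2$. Repeat until it holds. □

### 4.3 Sampling with Many Plans

Give each node $v$ of the core an independent *seed* $\xi_v$, uniform on $\{1,\dots,M_v\}$, where $M_v$ is the product of the denominators in its table. For each assignment to the parents, divide this range into intervals proportional to the probabilities of the values of $v$. This represents $v$ as a function of its parents and its seed. In particular, fixing the seed makes $v$ deterministic.

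Let $F$ be the set of seed vectors that produce $\mathbf e$, and let $Z=\mathbb P(F)=\Pr(\mathbf e)$. Given node sets $A_1,\dots,A_R$, put $Z_j(\xi)=\mathbb P(F\mid\xi_{A_j})$. This number is positive for every $\xi\in F$. One *trial* consists of the following steps.

1. Choose $j\in\{1,\dots,R\}$ uniformly, and draw the seeds of $A_j$ from their prior.
2. If $Z_j=0$, stop with weight $W=0$. Otherwise draw the other seeds, conditioned on $F$ and on the seeds of $A_j$.
3. Return $\xi$ with the harmonic mean $W(\xi)=\big(\frac1R\sum_{i=1}^R Z_i(\xi)^{-1}\big)^{-1}$ as its weight.

We analyse a trial with Finner's (1992) inequality. Let $f_1,f_2,\dots$ be finitely many non-negative functions of independent random variables. Let $\theta_i>0$ be such that, for each variable, the $\theta_i$ of the functions depending on it sum to at most $1$. Then $\mathbb E\prod_if_i^{\theta_i}\le\prod_i(\mathbb Ef_i)^{\theta_i}$.

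**Lemma 4.7** *A trial returns each $\xi\in F$ with probability $\mathbb P(\xi)/W(\xi)$. If every node lies in at most $pR$ of the sets $A_j$, where $0<p\le1$, then $\mathbb EW^2\le Z^{2-p}$.*

*Proof.* Given $j$, the trial returns $\xi\in F$ with probability $\mathbb P(\xi)/Z_j(\xi)$. Averaging over $j$ proves the first claim. The harmonic mean is at most the geometric mean, so

$$\mathbb EW^2=\sum_{\xi\in F}\mathbb P(\xi)\,W(\xi)\le\sum_\xi\mathbb P(\xi)\,\mathbf 1_F(\xi)\prod_{j=1}^RZ_j(\xi)^{1/R}.$$

Apply Finner's inequality with exponent $1/R$ for each $Z_j$ and exponent $1-p$ for $\mathbf 1_F$; if $p=1$, drop the indicator. The exponents at each seed sum to at most $p+(1-p)$. Each function has mean $Z$ under the prior. The right-hand side is therefore at most $Z^{1-p}\cdot Z$. □

### 4.4 MAP Result

*Proof of Theorem 4.1.* We may assume $s\le\|\mathcal B\|$. Compute the plans of Lemma 4.6, and let $A_1,\dots,A_R$ be their sampled sets.

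A trial takes expected time $\|\mathcal B\|^{O(\mathrm{zw}_s(G)\log^2n)}$. Each $Z_i$ is computed by Lemma 4.3. For Step 2, we use the same lemma to draw the values of the nodes one at a time from their conditional distributions. We then draw each missing seed uniformly from the interval that produces the chosen value.

After a trial of positive weight, sample the nodes outside the core in topological order and read off the explanation. For each $\mathbf h$, let $W_{\mathbf h}$ equal $W$ if this explanation is $\mathbf h$, and $0$ otherwise. By Lemma 4.7,

$$\mathbb EW=Z,\qquad\mathbb EW_{\mathbf h}=\Pr(\mathbf h,\mathbf e),\qquad\sum_{\mathbf h}\mathbb EW_{\mathbf h}^2=\mathbb EW^2\le2^{ps}Z^2 .$$

Average over $\lceil50\cdot2^{ps}/\epsilon^2\rceil$ independent trials. By Chebyshev's inequality, the average of $W$ differs from $Z$ by more than $\epsilon Z$ with probability at most $1/50$. Now sum the same inequality over all $\mathbf h$. With probability at least $1-4/50$, the average of every $W_{\mathbf h}$ is within $\epsilon Z/2$ of $\Pr(\mathbf h,\mathbf e)$. An explanation with the largest average is then within $\epsilon$ of the optimal posterior. Since $ps=O(\mathrm{zw}_s(G)\log^2n)$, the running time is as stated. □

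### 4.5 MPE Result

Bodlaender, van den Eijkhof, and van der Gaag (2002) showed that MPE is fixed-parameter tractable in the probability of the best assignment. Our plans show that only the zigzag width at that probability matters. No gap between the best and the second-best assignment is needed.

**Theorem 4.8** *Let $G$ be the graph of an MPE instance, without the arcs that leave evidence nodes. Given $s$ with $\Pr(\mathbf h^*,\mathbf e)\ge2^{-s}$, an optimal assignment can be found without error in expected time $\|\mathcal B\|^{O(\mathrm{zw}_s(G)\log^2n)}$.*

*Proof.* Again assume $s\le\|\mathcal B\|$. Call a node *surprising* if its CPT entry under $(\mathbf h^*,\mathbf e)$ is at most $1/2$. There are at most $s$ surprising nodes. By averaging, one of the plans of Lemma 4.6 samples at most $ps$ of them.

Try every plan, every set of at most $ps$ of its sampled nodes, and every assignment to that set. There are $\|\mathcal B\|^{O(ps+1)}$ choices. Require each other sampled node to take the value that has probability above $1/2$ given its parents, and discard a branch if there is no such value. All sampled nodes are now forced by their parents.

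Run the recursion of Lemma 4.3 with maxima in place of sums, including the CPT entries of the sampled nodes in the products. It finds the best assignment that meets these requirements and agrees with $\mathbf e$. For one of the choices, $(\mathbf h^*,\mathbf e)$ meets them. □

## 5. The Necessity of Low Zigzag Width for Efficient Approximation of MAP

We prove the lower bound for a very restricted problem, in which the graph is fixed and one value of a single node is overwhelmingly likely.

CLEAR-MAP$(G,s,c)$
**Instance:** CPTs for $G$ with cardinalities at most $c$ and entries that are multiples of $2^{-n}$; values $\mathbf e$ for the sinks of $G$; and a node $H$ that is not a sink.
**Promise:** Some value $h^*$ of $H$ has $\Pr(h^*,\mathbf e)\ge2^{-s}$ and $\Pr(h^*\mid\mathbf e)\ge0.99$.
**Output:** The value $h^*$.

**Theorem 5.1** *Assume the non-uniform ETH. There are constants $a,\delta>0$ such that the following holds for every DAG $G$ and every $s\ge1$. Let $\Delta$ be the maximum in-degree of $G$, and let $k=\mathrm{zw}_s(G)$. A randomized circuit for* CLEAR-MAP$(G,s,c)$ *has size at least*

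1. *$2^{\delta k}-n^{a(\Delta+1)}$ if $c\ge n^a$;*
2. *$2^{\delta(k/\log^2n)^{1/9}}-(n2^\Delta)^a$ if $c\ge2^{13}$.*

The reduction must keep the evidence probable. We therefore count the fair coins that it uses.

### 5.1 Probability-Preserving Reductions

Let $\phi$ be a 3-CNF formula with variables $z_1,\dots,z_m$ and at most $m$ clauses. Build a circuit for

$$(z_0\wedge\phi)\ \vee\ (\neg z_0\wedge\neg z_1\wedge\dots\wedge\neg z_m)$$

from gates with at most two inputs and one output, and from copy gates with one input and two outputs. Regard it as a multigraph $\Phi$ of maximum degree three, with $M=\Theta(m)$ edges and $M\ge m$. Each vertex has a predicate on the bits of its edges. A gate requires correct evaluation, the output vertex requires the bit $1$, and an input vertex requires nothing.

A *solution* is an assignment of bits to the edges that satisfies all predicates. Let $o$ be the input vertex of $z_0$, which has degree one. Exactly one solution gives its edge the bit $0$. The number of solutions that give it the bit $1$ is the number $\#\phi$ of satisfying assignments.

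**Definition 5.2** *A* drawing *of $\Phi$ in $G$ places each vertex of $\Phi$ at a node of $G$. It assigns to each edge $f$ a subgraph $Q_f$ of $G$ that has a connected skeleton and contains the places of both ends of $f$. The place of $o$ must not be a sink of $G$, and must lie in only one of the subgraphs. The* congestion *is the largest number of subgraphs that contain one node. The* coin count *is the total number of sources of the subgraphs.*

Here a source of $Q_f$ is a node without an incoming arc in $Q_f$. A trail has at most as many sources as legs. A union of subgraphs has at most as many sources as its members have together.

**Lemma 5.3** *A drawing with congestion $b$ and coin count $\nu$ yields CPTs for $G$ with cardinalities at most $2^{b+1}$, and evidence $\mathbf e$ on the sinks, with the following property. The place $H$ of $o$ has two values $h_0,h_1$ with*

$$\Pr(h_0,\mathbf e)=2^{-\nu-m},\qquad\Pr(h_1,\mathbf e)=2^{-\nu}\cdot\#\phi ,$$

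*and its other values are inconsistent with $\mathbf e$. Each table entry is a multiple of $2^{-M-m}$ and is computable in polynomial time.*

*Proof.* A node $v$ generates one bit for each $Q_f$ that contains it. If $v$ is a source of $Q_f$, the bit is a fair coin. Otherwise $v$ copies it from a fixed parent in $Q_f$. The node also generates a flag, which is true exactly if

- the flags of all its parents in $G$ are true,
- for each $f$, all its parents in $Q_f$ hold the same $f$-bit, and
- the predicates of all vertices placed at $v$ hold.

There is one exception. If the single bit of $H$ is $0$, a flag of $H$ that would be true stays true only with probability $2^{-m}$. The value of a sink is its flag, and we observe it to be true. The value of any other node consists of its bits and its flag.

Every node has a directed path to a sink, so the evidence holds exactly if all flags are true. In that case the $f$-bits agree along every arc of $Q_f$. They are therefore constant on $Q_f$, and together they form a solution. Conversely, each solution arises from exactly one outcome of the $\nu$ coins. Let $h_i$ be the value with bit $i$ and a true flag. □

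It remains to find drawings with $\nu+m\le s$.

### 5.2 Polynomial Cardinality

**Lemma 5.4** *Suppose that $G$ has a $(k,s)$-routing and that $M\le k/100$. The following experiment yields, with probability at least $1/2$, a drawing with congestion $O(\log n)$ and coin count at most $s/2$.*

Place the vertices of $\Phi$ independently according to $\mu$. For each edge $f$, independently draw a trail $Q_f$ from the routing, conditioned on the places of the ends of $f$. If $o$ is placed at a sink, move it to the first parent of that sink and add the connecting arc to the subgraph of its edge.

*Proof.* The parent exists. Indeed, the support of $\mu$ lies in one component of the skeleton, and it has at least two nodes because $k>1$.

Each trail is distributed as the routing, and the trails of a matching in $\Phi$ are independent. The edges of $\Phi$ can be partitioned greedily into five matchings. A given node lies on $j$ trails of a given matching with probability at most $(M/k)^j\le100^{-j}$. Take $j=\lceil\log n\rceil+1$. Then every node lies on at most $5j$ trails, except with probability at most $1/20$.

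The expected total number of legs is at most $Ms/k\le s/100$. It exceeds $s/4$ with probability at most $1/25$. Moving $o$ adds at most one source, and $s/4+1\le s/2$ because $s\ge k\ge100$.

Finally, the trails of the edges not incident with $o$ are independent of the final place of $o$. One of them contains that place with probability at most $M/k\le1/100$. □

### 5.3 Constant Cardinality

For constant cardinality we need constant congestion. The last step of the next proof is the argument of Reed and Wood (2012). The earlier steps supply its ingredients while controlling the number of legs. We use the fact that a graph on $r$ vertices without a $K_t$ minor has $O(t^2r)$ edges, a weak form of the bound of Kostochka (1984) and Thomason (1984).

**Lemma 5.5** *There is a constant $\delta'>0$ with the following property. Suppose that $G$ has a $(k,s)$-routing and that $t$ is an integer with $5\le t\le\delta'(k/\log^2n)^{1/9}$. Then $G$ has pairwise intersecting connected subgraphs $U_1,\dots,U_t$, with at most $s/6$ sources in total, such that each node lies in at most four of them.*

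*Proof.* For a large integer constant $K$, put

$$b=K\lceil\log n\rceil,\qquad r=Kt^6,\qquad N=3b^2rt,\qquad\Lambda=10Ns/k .$$

If $\delta'$ is small enough, then $N\le k/100$. Note that $r\le\Lambda$.

*Terminals.* Draw $u_1,\dots,u_N$ independently from $\mu$; we count these terminals with multiplicity. For $i<N$, draw a trail $\tau_i$ from the routing, conditioned on the ends $u_i$ and $u_{i+1}$. Let $\mathbb P_i$ be the distribution of the routing conditioned only on starting at $u_i$. Under $\mathbb P_i$, the last node still has distribution $\mu$. With positive probability:

(i) every node lies on at most $b$ of the trails $\tau_i$;

(ii) $\sum_i\mathbb P_i(v\in\tau)\le b$ for every node $v$;

(iii) $\sum_i\mathrm{legs}(\tau_i)+\sum_i\mathbb E_i\,\mathrm{legs}(\tau)\le\Lambda$.

Statement (i) follows as in Lemma 5.4, using two matchings. The sum in (ii) has independent terms in $[0,1]$ and mean at most $1$, so it exceeds $b$ with probability at most $e^{2-b}$. Statement (iii) fails with probability at most $1/5$, by Markov's inequality. Fix an outcome that satisfies all three. By (ii), each node carries at most $b$ terminals.

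*Disjoint trees.* Grow a tree from $u_1$. For $i=1,\dots,N-1$, follow $\tau_i$ from $u_{i+1}$ until it first meets the current tree, and add this segment. The resulting tree has maximum degree at most $2b$ and is a union of at most $\Lambda$ directed paths. A subtree meets each of these paths in a directed path or not at all. Every subtree therefore has at most $\Lambda$ sources.

Root the tree, and repeatedly cut off a minimal rooted subtree with at least $br$ terminals. Each such subtree has at most $b+2b\cdot br\le3b^2r$ terminals. We thus obtain disjoint subtrees $T_1,\dots,T_t$, each with at least $br$ terminals.

*Trails between the trees.* Let $i<j$, and match $br$ terminals of $T_i$ with $br$ terminals of $T_j$. For each matched pair, draw a node $z$ from $\mu$, route both terminals to $z$, join the two trails, and shortcut. These random trails form a fractional flow of value $br$ from $T_i$ to $T_j$. By (ii) and (iii), it has load at most $b$ on each node, and at most $\Lambda$ legs in total.

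Divide the flow by $b$ and lift it to $G^\pm$. It now has value $r$, respects unit node capacities, and has cost at most $\Lambda$ when each switch arc costs $1$. By the integrality of minimum-cost flows, $G^\pm$ contains $r$ node-disjoint paths from copies of $T_i$ to copies of $T_j$, with at most $\Lambda$ switches in total. Project and shortcut them. We obtain a family $\mathcal P_{ij}$ of $r$ trails from $T_i$ to $T_j$, with at most $2\Lambda$ legs in total, such that each node lies on at most two of them.

*Two cases.* Suppose that, for two distinct families, the intersection graph of their $2r$ trails has a $K_t$ minor. Let $U_i$ be the union of the trails in its $i$-th branch set. These subgraphs are connected and intersect pairwise. Each node lies in at most four of them, and they have at most $4\Lambda$ sources.

Otherwise each of these intersection graphs has $O(t^2r)$ edges. Choose one trail $P_{ij}$ uniformly from each family. Two given choices intersect with probability $O(t^2/r)$, which is below $t^{-4}$ for large $K$. Hence some choice consists of pairwise disjoint trails. Put $U_i=T_i\cup\bigcup_{j>i}P_{ij}$. These subgraphs are connected and intersect pairwise. Each node lies in at most two of them, and they have at most $t^2\Lambda$ sources.

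In both cases the number of sources is $O(t^9\log^2n\cdot s/k)$, which is at most $s/6$ for small $\delta'$. □

**Corollary 5.6** *Under the assumptions of Lemma 5.5, every $\Phi$ with at most $t-3$ vertices has a drawing with congestion at most $12$ and coin count at most $s/2$.*

*Proof.* The subgraph $U_1$ meets at least four others, so it is not a single node. It therefore contains a node that is not a sink of $G$. Place $o$ there, and discard the at most three other subgraphs through that node. Assign $U_1$ to $o$. Assign distinct remaining subgraphs to the other vertices of $\Phi$, and place each vertex anywhere in its subgraph. For an edge $f$, let $Q_f$ be the union of the subgraphs of its two ends. Each $U_i$ is used at most three times. □

### 5.4 Intractability Results

*Proof of Theorem 5.1.* For the first claim, choose $m=\Theta(k)$ so that $M\le k/100$, and use Lemma 5.4. We hard-wire the routing into the reduction. For fixed $\mu$, it is specified by $n^2$ equations and $n+1$ inequalities, so we may assume that it is supported on $O(n^2)$ trails. Rounding the probabilities to polynomially many bits changes the experiment negligibly. The reduction checks the drawing, and repeats the experiment a constant number of times if necessary.

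For the second claim, take $t$ as large as Lemma 5.5 permits and hard-wire $U_1,\dots,U_t$. Choose $m=\Theta(t)$ so that $M\le t/100$, and use Corollary 5.6.

In both cases $m\le M\le k/100$. Since $k\le\min\{s,n\}$, we have $\nu+m\le s$ and $M+m\le n$. For $m\ge7$, Lemma 5.3 therefore gives an instance of CLEAR-MAP that satisfies the promise. Its cardinalities are $n^{O(1)}$ in the first case and at most $2^{13}$ in the second. Its answer is $h_1$ exactly if $\phi$ is satisfiable.

The tables can be written down by a circuit of size $T_0=n^{O(\Delta+1)}$ in the first case and $T_0=(n2^\Delta)^{O(1)}$ in the second. A randomized circuit of size $T$ for CLEAR-MAP thus gives a deterministic circuit of size $m^{O(1)}(T+T_0)$ for satisfiability. For all $m$ above some constant, the hypothesis yields $T\ge2^{\gamma m/2}-T_0$. For smaller $m$, the claimed bounds are vacuous once $\delta$ is small enough. □

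Write $|G|=n2^\Delta$. Up to a polynomial, this is the size of a binary network on $G$.

**Corollary 5.7 (dichotomy)** *Assume the non-uniform ETH and fix $c\ge2^{13}$. Let $\mathcal C$ be any class of pairs $(G,s)$ with $1\le s\le n^2$. There is a randomized quasi-polynomial time algorithm for* CLEAR-MAP$(G,s,c)$ *on $\mathcal C$ if and only if $\mathrm{zw}_s(G)=(\log|G|)^{O(1)}$ on $\mathcal C$.*

*Proof.* Every instance on $G$ has length at least $\sqrt{|G|}$, so sufficiency follows from Theorem 4.1 with $\epsilon=1/2$. The instances also have length $|G|^{O(1)}$. A quasi-polynomial algorithm therefore gives circuits of size $2^{(\log|G|)^{O(1)}}$, and necessity follows from the second part of Theorem 5.1. □

### 5.5 Discussion

In the instances of Lemma 5.3, the best value of $H$ is at least $2^m$ times as probable as any other. The lower bounds therefore also hold for value-approximation within any ratio below $2^m$. The probability of the evidence is $2^{-\nu-m}$ if $\phi$ is unsatisfiable and at least $2^{-\nu}$ otherwise, so they hold for estimating $\Pr(\mathbf e)$ as well. They also hold for MPE: the best full assignment has probability at least $2^{-s}$, and it contains $h_1$ exactly if $\phi$ is satisfiable. For bounded in-degree and polynomial cardinality, the exponent of Theorem 4.1 is thus optimal up to a factor $O(\log^3n)$ on every core whose zigzag width exceeds a suitable multiple of $\log n$. The same is true of Theorem 4.8 when all sinks are observed.

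Several limits remain. The dichotomy concerns quasi-polynomial time, and it does not locate the boundary of polynomial time. For constant cardinality the upper and lower exponents are only polynomially related, and the lower bound does not reach binary variables. The explanation node is part of the input; fixing it may make a graph easier. Finally, Theorem 4.1 says little when every explanation has a tiny posterior. A relative guarantee in that situation cannot follow from zigzag width alone, because relative approximation is already NP-hard at tree-width two (Park & Darwiche, 2004).

## 6. Conclusion

We asked to what extent probable evidence can replace low tree-width in the search for a clearly best explanation. Evidence of probability $2^{-s}$ can activate only the connectivity that is carried by trails with about $s$ changes of direction. Zigzag width measures this connectivity. Where it is small, a combination of sampling and exact computation succeeds, even if each fails separately. Where it is large, the graph can encode a hard satisfiability instance while its evidence stays probable. Under the non-uniform ETH, no other property of the graph or its orientation extends the range of quasi-polynomial tractability.
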